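# ENCO Can Take Exponential Time under Its Own Convergence Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

ENCO (Lippe et al., 2022) learns a causal graph from interventions by gradient updates, with no acyclicity constraint. It comes with three conditions for convergence, but without a rate. We construct causal models with $N$ variables, depth $L$ and in-degree two that satisfy these conditions and on which ENCO needs $N^{\Omega(L)}$ steps. All mechanism and intervention probabilities are at least inverse polynomial, and $O(N^2)$ likelihood comparisons at inverse-polynomial accuracy identify the graph. With expected gradients, the bound holds for every sparsity weight and every constant learning rate, under gradient descent, momentum and Adam. It extends to ENCO's Monte-Carlo estimator for small learning rates and admissible sparsity weights. For gradient descent with expected gradients, we prove a matching $N^{O(L)}$ upper bound when the in-degree is bounded and the probabilities, margins and sufficiently small learning rates are inverse polynomial. Finally, if interventions need not have full support, the three conditions do not imply convergence, even on three variables.

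## 1 Introduction

Continuous optimization replaces the search over directed acyclic graphs (DAGs) by gradient steps on edge parameters (Zheng et al., 2018; Ke et al., 2019; Brouillard et al., 2020). The cost of one step is usually easy to count. Much less is known about the number of steps, because most such methods are not known to reach the true graph at all.

ENCO (Lippe et al., 2022) is a natural place to ask this question. It gives each pair of variables an orientation parameter, trained only on interventions at those two variables. Its authors state three conditions under which the method converges to the true graph, and they recover graphs with a thousand nodes in practice. One might therefore hope to strengthen their guarantee to polynomial time.

We show that this is impossible. A wrongly oriented edge can make the reversal of a second edge look beneficial. The second edge then moves in the wrong direction for as long as the first error lasts, and may need even longer to return. We arrange for these delays to multiply along a path.

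This paper has four results.

- With expected gradients, ENCO can need a number of steps exponential in the depth of the graph, for a class of optimizers that includes Adam (Theorem 3.2).
- For small learning rates and admissible sparsity weights, the same holds with ENCO's sampled gradients (Theorem 3.3).
- On finite models with positive mechanisms and interventions, small-step gradient descent with expected gradients converges at an explicit rate (Theorem 3.4). For bounded in-degree and inverse-polynomial parameters, the worst case is therefore $N^{\Theta(L)}$ steps.
- Positivity of the interventions, which the original guarantee does not assume, cannot be dropped (Theorem 3.6).

## 2 Background and Related Work

### 2.1 Causal graphical models and ENCO

Let $G$ be a DAG on $N$ variables. Write $\mathrm{pa}(j)$ for the parents of $j$ and $\mathrm{de}(j)$ for its strict descendants. The *depth* of $G$ is the number of edges on its longest directed path. The observational law $P$ has mass function $p(x)=\prod_j p(x_j\mid x_{\mathrm{pa}(j)})$. The law $P_k$ replaces the $k$-th factor by an intervention $\tilde p_k(x_k)$.

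For $k\ne j$ and a set $S$ containing neither $i$ nor $j$, the *gain* of the edge $i\to j$ is
$$\Delta^k_{ij}(S)=\mathbb E_{P_k}\log\frac{p(X_j\mid X_S,X_i)}{p(X_j\mid X_S)}.$$
Let $\bar\Delta_{ij}(S)$ be its average over $k\ne j$.

ENCO keeps existence parameters $\gamma_{ij}$ and orientation parameters $\theta_{ij}=-\theta_{ji}$, all initially zero. With $\sigma$ the sigmoid, put
$$a_{ij}=\sigma(\gamma_{ij}),\qquad b_{ij}=\sigma(\theta_{ij}),\qquad q_{ij}=a_{ij}b_{ij}.$$
Let $D^k_{ij}$ and $\bar D_{ij}$ be the expectations of $\Delta^k_{ij}(S)$ and $\bar\Delta_{ij}(S)$ when each $l\ne i,j$ enters $S$ independently with probability $q_{lj}$. For a sparsity weight $\lambda$, ENCO moves a parameter $x$ in the direction $\sigma'(x)h$, where
$$h^\gamma_{ij}=b_{ij}(\bar D_{ij}-\lambda),\qquad h^\theta_{ij}=a_{ij}D^i_{ij}-a_{ji}D^j_{ji}.\tag{1}$$
These are Equations 3 and 4 of Lippe et al. for uniformly chosen intervention targets, with constant factors absorbed into the learning rates. We call them the *expected gradients*. The *prediction* contains $i\to j$ when $\gamma_{ij}>0$ and $\theta_{ij}>0$.

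The convergence theorem of Lippe et al. has the following hypotheses.

- **(C1)** $\Delta^i_{ij}(S)\ge0$ for every pair with $j\in\mathrm{de}(i)$ and every $S$.
- **(C2)** For each such pair, the inequality is strict for some $S$ with positive sampling probability.
- **(C3)** $\bar\Delta_{ij}(S)>\lambda$ for every edge $i\to j$ and every $S$ disjoint from $\mathrm{de}(j)$.

At finite parameter values every set has positive sampling probability. This is also how (C2) is checked in their Appendix B.2.1.

### 2.2 Convergence of gradient-based methods

**Guarantees for ENCO.** The closest result is the convergence theorem just recalled. Olko et al. (2023) carry its conditions over to adaptively chosen interventions. Schwabe et al. (2025) test ENCO's sensitivity to distributional biases on two variables. We know of no earlier upper or lower bound on its number of steps.

**Methods with acyclicity constraints.** Ng et al. (2022) analyze augmented Lagrangian and quadratic penalty methods, and Deng et al. (2023) prove global convergence in a bivariate linear model. Wu et al. (2026) show that smooth acyclicity constraints break near-ties slowly. Their analysis is local and does not give a global iteration lower bound.

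**Slow learning dynamics.** Exponential lower bounds are known for softmax policy gradient (Li et al., 2021), fictitious play (Panageas et al., 2023) and follow-the-regularized-leader (Anagnostides et al., 2026). We borrow their idea that accumulated updates make each stage outlast the previous one. Those constructions choose rewards freely. Here all updates must be likelihood gains of a single causal model satisfying (C1)–(C3).

## 3 The Convergence Time of ENCO

### 3.1 Scope and assumptions

All variables are observed and finite, and each has one perfect, stochastic intervention. As in the original guarantee, the observational conditionals are taken to be exact. We count only graph-fitting steps.

An *averaging optimizer* updates each parameter by
$$x(t+1)=x(t)+\sum_{s\le t}w_{t,s}\,\sigma'(x(s))\,h(s),\qquad w_{t,s}\ge0,\quad w_{0,0}>0.\tag{2}$$
The weights may depend on the parameter and on the whole history. A parameter has *schedule* $(\eta_t)$ and *ratio* $R$ if
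$$0<\eta_t\le\sum_s w_{t,s}\le R\eta_t\qquad\text{for all }t.$$
Put $\tau_t=\sum_{s<t}\eta_s$.

Gradient descent has $R=1$, and momentum $\beta$ gives $R=1/(1-\beta)$. Adam (Kingma & Ba, 2015) with stabilizer $\epsilon>0$ has $R=1+1/\epsilon$ on parameters whose gradients are at most one in absolute value.

### 3.2 Overview of the construction

Fix $L\ge2$, $N\ge L+3$ and $0<\delta\le1/128$, and put
$$\kappa=\frac{\log(27/16)}{16(2L-1)}.$$
The model $\mathcal M(N,L,\delta)$ contains a path $X_1\to\dots\to X_L$ and a root $X_0$ that is a parent of every node on the path.

**Path variables.** Each $X_m$ with $m\ge1$ has three components: a key $A_m\in\{\pm1\}$, a message $B_m\in\{0,\pm1\}$ and a tag $T_m\in\{\pm1\}$. The keys and $T_1$ are independent uniform signs. Each later tag copies the previous tag and is flipped with probability $f=1/(2L)$.

**The root.** A *test* is one of the $2L-1$ subsets of $\{1,\dots,L\}$ of the form $\{m\}$ or $\{m-1,m\}$. Their values are
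$$\chi_{\{m\}}=B_m,\qquad\chi_{\{m-1,m\}}=A_{m-1}B_m.$$
The root is blank with probability $1/2$. Otherwise it is a uniform pair $(J,z)$ of a test and a sign.

**Messages.** Let $\pi$ give mass $1/2$ to $0$ and mass $1/4$ to each sign. If $X_0=(J,z)$ and $\max J=m$, then $B_m$ has conditional mass $\pi(B_m)(1+\frac12z\chi_J)$. Otherwise $B_m$ has law $\pi$.

**Interventions.** An intervention on $X_0$ makes it blank with probability $1-\delta/2$, and otherwise a uniform pair. An intervention on $X_m$ draws its three components independently. The key and tag are uniform. The message is $0$ with probability $1-\delta/2$, and otherwise a uniform sign.

**Remaining variables.** There is a separate edge $U\to U'$, where $U$ is a uniform sign and $U'$ is a symmetrically flipped copy with mutual information $\kappa/4$. All other variables are isolated uniform signs. Interventions on these variables are uniform.

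**Proposition 3.1.** *The model $\mathcal M(N,L,\delta)$ has depth $L$ and in-degree two. The root has $4L-1$ values and every other variable has at most 12. All mechanism and intervention probabilities are at least $\delta/(8L)$. Moreover:*

1. *(C1) holds, and (C2) holds at $S=\emptyset$ with gain at least $\delta\kappa$.*
2. *The smallest left-hand side in (C3) equals $\kappa/4$.*
3. *The graph can be recovered from at most $2N^2$ gains, each known to accuracy $\delta\kappa/3$.*

The source of the difficulty is the key. Under an intervention on $X_m$, the key $A_m$ still helps to read the root from the next message. Thus, while $X_{m+1}$ is treated as a parent of $X_0$, the reversed edge $X_m\to X_0$ receives support of order $\kappa$. The evidence against it has order $\delta\kappa$. The tags and singleton tests serve to enforce (C2) and (C3). Appendix A computes the gains.

If $1/\delta$ is an integer, the interventions can all be made uniform. Split the zero message into $4/\delta-2$ equally likely symbols, and the blank root into $(4L-2)(2/\delta-1)$. No gain changes.

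### 3.3 Lower bounds

**Theorem 3.2.** *Run ENCO with expected gradients on $\mathcal M(N,L,\delta)$, with any $\lambda\ge0$. Use any averaging optimizer under which $\theta_{10},\dots,\theta_{L0}$ have schedule $(\eta_t)$ and ratio $R$. Put*
$$\Lambda=1+\frac1{512R\delta}.$$

1. *The prediction misses a true edge at every step $t$ with $\tau_t<\eta_0\Lambda^{L-1}$.*
2. *If $\lambda\le\kappa/2$, it contains the reversed edge $X_m\to X_0$ at every step $t\ge1$ with $\tau_t<\eta_0\Lambda^{L-m}$.*

*Both statements remain true if every $D^k_{ij}$ is perturbed at every step by at most $\delta\kappa$.*

For gradient descent with any constant learning rate, $\delta=1/128$ already gives $(5/4)^{L-1}$ steps. For fixed $R$, a constant schedule and $\delta=1/N$, the bound is $N^{\Omega(L)}$. This covers Adam, since the relevant gradients are smaller than one. With $L=N-3$, $\delta=N^{-3}$ and large $N$, the bound exceeds $N^{2N}$, and hence the number of all DAGs of in-degree at most two.

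Two refinements proposed by Lippe et al. do not avoid the bound. Their freezing of $\gamma$ in alternate stages is permitted by (2). Their post-processing for acyclicity only deletes edges, so it cannot restore a missing one.

We next consider sampled gradients, as in their Algorithm 1. Each step draws a uniform intervention target $k$, a fresh batch from $P_k$, and $K$ graphs. For $j\neq k$, the estimate $\hat D_{ij}$ is the mean log-likelihood of $X_j$ over the graphs containing $i\to j$, minus the mean over the others. The step adds $\eta\sigma'(\gamma_{ij})b_{ij}(\hat D_{ij}-\lambda)$ to $\gamma_{ij}$ and $\eta\sigma'(\theta_{kj})a_{kj}\hat D_{kj}$ to $\theta_{kj}$. An update is skipped when either group of graphs is empty.

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $\delta\le c/K$, $0\le\lambda\le\kappa/2$ and $0<\eta\le(\delta/N)^C$. Run the sampled updates on $\mathcal M(N,L,\delta)$ with any batch size, and put $t_0=6000N/(\eta\kappa)$. With probability at least $1-e^{-N}$, for every $m<L$ the prediction contains $X_m\to X_0$ at all steps*
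$$t_0<t\le t_0\Big(\frac c{K\delta}\Big)^{L-m}.$$

This range of $\lambda$ includes every weight allowed by (C3). Both theorems are proved in Appendix B.

### 3.4 A matching upper bound

**Theorem 3.4.** *Let $G$ have depth at most $L\ge1$ and in-degree at most $d\ge1$. Let $\mu\in(0,1/2]$ and $\lambda,\xi\in(0,1]$. Assume that:*

1. *all mechanism and intervention probabilities are at least $\mu$;*
2. *(C1) holds, and the left-hand sides in (C3) are at least $\lambda+\xi$;*
3. *ENCO uses gradient descent with expected gradients and constant learning rates $0<\eta_\gamma,\eta_\theta\le\mu^9\lambda^2/8$.*

*Put $M=N/(\mu\lambda\xi\eta_\gamma\eta_\theta)$. Then the prediction equals $G$ at every step $t\ge M^{C'dL}$, where $C'$ is an absolute constant.*

The proof is in Appendix C. Its main observation concerns an edge from a descendant to an ancestor. Unless a later descendant supports it, such an edge either predicts too little to pay the sparsity penalty or is penalized by the orientation update. One potential function accounts for both cases and loses a polynomial factor per level of the graph.

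**Corollary 3.5.** *Fix $d\ge2$, let $N$ be large, and let $2\le L\le N-3$. Consider all models and weights satisfying assumptions 1 and 2 of Theorem 3.4, with depth at most $L$, in-degree at most $d$ and $\mu,\lambda,\xi\ge N^{-3}$. Run gradient descent with expected gradients and both learning rates equal to $N^{-r}$, for any fixed $r\ge34$. The worst-case number of steps to reach $G$, and also to remain at $G$, is $N^{\Theta(L)}$.*

*Proof.* For the upper bound, apply Theorem 3.4 with $\mu=\xi=N^{-3}$. For the lower bound, apply Theorem 3.2 with $\delta=1/N$ and $\lambda=\xi=\kappa/8$. ∎

### 3.5 Interventions without full support

Lippe et al. do not require interventions to have full support. In that generality their convergence theorem fails.

**Theorem 3.6.** *There are $\lambda_0>0$ and a three-variable model, with strictly positive observational law and perfect stochastic interventions, such that the following holds for all $\lambda\in(0,\lambda_0]$. Conditions (C1)–(C3) are satisfied. Yet under gradient descent with expected gradients and any constant learning rates in $(0,1]$, the same true edge is predicted in reverse at every step $t\ge1$.*

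The original argument notes that misleading parent sets are eventually sampled with vanishing probability. In our example the only set witnessing (C2) also becomes rare, and it never outweighs the misleading one. Appendix D gives the details.

## 4 Conclusion

The conditions stated for ENCO's convergence allow exponential running time, even on sparse graphs that a few likelihood comparisons identify. For positive models of bounded in-degree with inverse-polynomial parameters, small-step gradient descent takes $N^{\Theta(L)}$ steps in the worst case. In this class, a polynomial guarantee holds exactly when the depth is bounded.

**Limitations.** The bounds concern the worst case and do not contradict the reported experiments. The hard model has one variable whose out-degree and alphabet grow with $L$. The upper bound covers only expected gradients, and we do not know whether its dependence on $d$ is necessary. The lower bounds do not cover Adam combined with the sampled estimator, or variants that clip or decay the graph parameters.

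## A Likelihood gains

### A.1 A general inequality

The first part of the next lemma is the cross-entropy argument of Lippe et al. The second part makes it quantitative.

**Lemma A.1.** *Let $p$ be strictly positive, and let $S\cup\{j\}$ contain no descendant of $i$. Then $\Delta^i_{ij}(S)\le0$. If all mechanism and intervention probabilities are at least $\mu$, then for every $\lambda>0$ and $k\ne j$,*
$$\Delta^k_{ij}(S)+H\Delta^i_{ij}(S)\le\lambda/2,\qquad H=\mu^{-5}\lambda^{-1}.$$

*Proof.* Under $P_i$, the pair $(X_S,X_j)$ keeps its observational law and is independent of $X_i$. Hence
$$I:=-\Delta^i_{ij}(S)=\sum_{x_S,x_i}p(x_S)\tilde p_i(x_i)\,\mathrm{KL}\big(p(X_j\mid x_S)\,\|\,p(X_j\mid x_S,x_i)\big)\ge0.$$

For the second part, let $P'=p(x_S,x_i,x_j)$ and $Q=p(x_S,x_i)p(x_j\mid x_S)$. Since $\tilde p_i\ge\mu$, we have $I\ge\mu\,\mathrm{KL}(Q\|P')$. Since $S$ contains no descendant of $i$, the value $p(x_i\mid x_S)$ is an average of mechanism probabilities. Therefore
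$$\varrho:=\frac{P'}Q=\frac{p(x_i\mid x_S,x_j)}{p(x_i\mid x_S)}\le\frac1\mu.$$
Using $P_k\le P/\mu$ and then Pinsker's inequality,
$$\Delta^k_{ij}(S)=\mathbb E_{P_k}\log\varrho\le\mu^{-2}\,\mathbb E_Q(\varrho-1)_+\le\sqrt{I/\mu^5}\le\lambda/2+HI.\qquad∎$$

### A.2 Gains in the hard model

The model is a product of independent layers: the root with the keys and messages, the tags, the pair $(U,U')$, and the isolated variables. Gains add over layers.

**The test layer.** Let $p^\circ$ be the law under which the root has its observational distribution, the keys are uniform, the messages have law $\pi$, and all are independent. The layer has mass function $p^\circ\cdot(1+\frac12z\chi_J)$, where the last factor is one for a blank root.

Summing out the root or any node of $J$ removes the term $z\chi_J$, by sign symmetry. Write $J^+=J\cup\{0\}$. The log-marginal on a set $S$ is thus that of $p^\circ$ plus
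$$\mathbf 1[J^+\subseteq S]\,\log(1+\tfrac12z\chi_J).$$
The log-ratio defining a gain is the alternating sum of the log-marginals on $S\cup\{i,j\}$, $S\cup\{i\}$, $S\cup\{j\}$ and $S$. So this layer contributes to $\Delta^k_{ij}(S)$ the amount
$$\sum_{J:\ \{i,j\}\subseteq J^+\subseteq S\cup\{i,j\}}g_k(J),\qquad g_k(J)=\mathbb E_{P_k}\big[\mathbf 1[X_0\text{ selects }J]\log(1+\tfrac12z\chi_J)\big].\tag{3}$$

If $k\notin\{0,\max J\}$, the root selects $J$ and $\chi_J\ne0$ with probability $1/(4(2L-1))$. Given this event, $z\chi_J=1$ with probability $3/4$. If $k=0$, the first probability is multiplied by $\delta$. If $k=\max J$, it is again multiplied by $\delta$, and $z\chi_J$ becomes a uniform sign. Hence
$$g_k(J)=\begin{cases}\delta\kappa&k=0,\\-\rho\delta\kappa&k=\max J,\\\kappa&\text{otherwise,}\end{cases}\qquad\rho=\frac{\log(16/9)}{\log(27/16)}<1.1.\tag{4}$$

Pairs involving the root receive no other contribution. Therefore
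$$\begin{aligned}D^m_{m0}&=\kappa q_{m+1,0}-\rho\delta\kappa(1+q_{m-1,0})\ \ge\ \kappa(q_{m+1,0}-3\delta),\\D^0_{0m}&=\delta\kappa(1+q_{m-1,m}+q_{m+1,m})\ \le\ 3\delta\kappa,\\\bar D_{m0}&\ge\kappa\,\frac{N-2-\rho\delta}{N-1}\ \ge\ 0.74\,\kappa.\end{aligned}\tag{5}$$
Here any $q$ whose first index is outside $\{1,\dots,L\}$ is read as zero.

**The tag layer.** Let $1\le i<j\le L$. By the Markov property, the conditional law of $T_j$ given $(T_S,T_i)$ is the same under $P$ and $P_i$. The tag contribution to $\Delta^i_{ij}(S)$ is thus an expected KL divergence, and is nonnegative. For $S=\emptyset$, Pinsker's inequality bounds it below by
$$\tfrac12(1-1/L)^{2(L-1)}\ge\frac1{2e^2}>\kappa.$$

Now let $i=j-1$ and $k\ne j$, and let $S$ avoid $\mathrm{de}(j)$. Under $P$, each value of $T_j$ has probability at least $2f(1-f)\ge3f/2$ given $T_S$. The tag contribution to $\Delta^k_{ij}(S)$ is therefore an average of Bernoulli divergences $\mathrm{KL}(f\|f')$ with $f'\ge3f/2$. Each satisfies
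$$\mathrm{KL}(f\|f')=\int_f^{f'}\frac{y-f}{y(1-y)}\,dy\ge\frac f{12}=\frac1{24L}\ge\kappa.\tag{6}$$

### A.3 Proof of Proposition 3.1

The claims about the graph, alphabets and probabilities follow from the definition.

For item 1, there are three kinds of ancestor–descendant pairs. For $(0,m)$, all terms of (3) with $k=0$ equal $\delta\kappa$, and the test $\{m\}$ is always present. For $1\le i<j\le L$, the only possible test is $\{i,j\}$, which has $g_i=\kappa$, and the tag bounds apply. For $(U,U')$, every gain is $\kappa/4$.

For item 2, consider an edge into $X_m$ and a set $S$ avoiding $\mathrm{de}(m)$. Only tests with maximum $m$ occur in (3), so all terms are nonnegative for $k\ne m$. The edge $0\to m$ has average gain at least $\kappa(N-2)/(N-1)\ge3\kappa/4$. A path edge has average gain at least $\kappa$, by (6). The minimum $\kappa/4$ is attained by $U\to U'$.

For item 3, the gain $\Delta^i_{ij}(\emptyset)$ is at least $\delta\kappa$ if $i$ is an ancestor of $j$. Otherwise it is nonpositive, by Lemma A.1. This identifies all ancestors. For an ancestor $i$ of $j$, let $S$ consist of the other ancestors. Then $\Delta^i_{ij}(S)$ is at least $\delta\kappa$ if $i$ is a parent, by the preceding computations, and zero otherwise. ∎

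## B Proofs of the lower bounds

### B.1 Expected gradients

**Lemma B.1.** *Let $x$ follow (2) from $x(0)=0$, with schedule $(\eta_t)$ and ratio $R$. Let $c_+,c_->0$ and $t_1\ge1$. Suppose that $h(s)\ge c_+$ for $s<t_1$, and $h(s)\ge-c_-$ for all $s$. Then $x(t)>0$ whenever $t\ge1$ and*
$$\tau_t<\Big(1+\frac{c_+}{4Rc_-}\Big)\tau_{t_1}.$$

*Proof.* We use $\sigma'(x)=e^{-x}\sigma(x)^2$ and $e^{x+y}\ge e^x(1+y)$.

Up to time $t_1$ the sequence increases from zero. So for $s\le t<t_1$ we have $\sigma'(x(s))\ge e^{-x(t)}/4$. This gives $e^{x(t+1)}\ge e^{x(t)}+c_+\eta_t/4$, and hence
$$e^{x(t_1)}\ge1+c_+\tau_{t_1}/4.$$

For $t\ge t_1$, let $y(t)=\min_{t_1\le s\le t}x(s)$. Every term $\sigma'(x(s))h(s)$ with $s\le t$ is at least $-c_-e^{-y(t)}$. Thus $y(t+1)\ge y(t)-Rc_-\eta_te^{-y(t)}$, which gives $e^{y(t+1)}\ge e^{y(t)}-Rc_-\eta_t$. It follows that
$$e^{x(t)}\ge1+c_+\tau_{t_1}/4-Rc_-(\tau_t-\tau_{t_1})>1.\qquad∎$$

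**Proof of Theorem 3.2.** If $\lambda>\kappa/2$, the perturbed gain of $U\to U'$ is always below $\lambda$. That edge is then never predicted, which proves item 1 in this case.

Let $\lambda\le\kappa/2$. By (5), $h^\gamma_{m0}>0$ at all times, even after perturbation. Hence $\gamma_{m0}(t)\ge0$, strictly for $t\ge1$. Again by (5), and allowing for both perturbations,
$$h^\theta_{m0}\ge\kappa(a_{m0}q_{m+1,0}-8\delta).\tag{7}$$
This is always at least $-8\delta\kappa$. When $m<L$ and $\theta_{m+1,0}\ge0$, it is at least $\kappa(1/8-8\delta)\ge\kappa/16$.

We show by downward induction on $m$ that $\theta_{m0}(t)\ge0$ whenever $\tau_t<\eta_0\Lambda^{L-m}$, strictly if $t\ge1$. For $m=L$, only $t=0$ qualifies.

For $m<L$, let $t_1$ be the first time with $\tau_{t_1}\ge\eta_0\Lambda^{L-m-1}$. If there is no such time, $h^\theta_{m0}$ is always positive and we are done. Otherwise apply Lemma B.1 with $c_+=\kappa/16$ and $c_-=8\delta\kappa$. Its factor equals $\Lambda$, which completes the induction.

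This proves item 2. Item 1 follows by taking $m=1$ and noting that the prediction at $t=0$ is empty. ∎

### B.2 Sampled gradients

**Proof of Theorem 3.3.** Take $c=1/588000$, and put
$$c_1=\frac{\eta\kappa}{2000N},\qquad c_2=\frac{7K\delta\eta\kappa}N,\qquad\Lambda=\frac{c_1}{42c_2}=\frac c{K\delta}\ge1.$$
Then $t_0=3/c_1$ and $t_0\Lambda=1/(14c_2)$. For each $m$, define $u_m=\min(e^{\gamma_{m0}},e^{\theta_{m0}})$ and $\bar q=1-q_{m0}$. These satisfy
$$\frac1{1+u_m}\le\bar q\le\frac2{u_m}.$$
The edge $X_m\to X_0$ is predicted exactly when $u_m>1$.

**Step 1: drift.** An edge of probability $q$ has both groups of graphs nonempty with probability $\nu(q)=1-q^K-(1-q)^K$. We have
$$2q(1-q)\le\nu(q)\le K\min(q,1-q).$$
Given this event and the target $k$, the estimate $\hat D_{ij}$ has mean $D^k_{ij}$, because edges are sampled independently. Since $q_{0m}\le\bar q$, both $\nu(q_{m0})$ and $\nu(q_{0m})$ are at most $K\bar q$.

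Let $x$ be $\gamma_{m0}$ or $\theta_{m0}$, and write its increment as $\eta\sigma'(x)\hat h$. Then $e^x$ changes by at least $\eta\zeta$, where $\zeta=\sigma(x)^2\hat h$. Every joint probability is at least $(\delta/8L)^N$, so
$$|\zeta|\le Z:=1+N\log(8L/\delta).$$
Put $\alpha=\delta\kappa/(2NZ^2)$ and $\phi=\mathbb E\zeta-\alpha\mathbb E\zeta^2$, with expectations conditional on the past. The probability that $\zeta\ne0$ is at most $2K\bar q$, so $\alpha\mathbb E\zeta^2\le K\delta\kappa\bar q/N$.

Suppose that $u_m\ge1/2$. Then $a_{m0},b_{m0}\ge1/3$ and $\nu(q_{m0})\ge2\bar q/9$. By (5),
$$\mathbb E\hat h^\gamma=\frac{N-1}N\,\nu(q_{m0})\,b_{m0}(\bar D_{m0}-\lambda)\ge\frac8{135}\cdot\frac{\kappa\bar q}N,$$
$$\mathbb E\hat h^\theta=\frac{\nu(q_{m0})a_{m0}D^m_{m0}-\nu(q_{0m})a_{0m}D^0_{0m}}N\ge\Big(\frac2{27}q_{m+1,0}-6K\delta\Big)\frac{\kappa\bar q}N.$$
Also $\sigma(x)^2\in[1/9,1]$, and $u_{m+1}\ge1/2$ implies $q_{m+1,0}\ge1/9$. Hence, for both parameters,
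$$\eta\phi\ge-c_2\bar q\ \text{ if }u_m\ge\tfrac12,\qquad\eta\phi\ge c_1\bar q\ \text{ if }u_m,u_{m+1}\ge\tfrac12.\tag{8}$$

**Step 2: concentration.** Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we have $\mathbb E\,e^{-\alpha(\zeta-\phi)}\le1$. Markov's inequality and a union bound give
$$e^{x(t)}\ge e^{x(s)}+\eta\sum_{s\le n<t}\phi(n)-\tfrac18\tag{9}$$
for all $2L$ parameters and all $s\le t\le t_0\Lambda^L+1$, except with probability
$$2L(t_0\Lambda^L+2)^2e^{-\alpha/(8\eta)}.$$
Both $1/\alpha$ and $\log(\eta t_0\Lambda^L)$ are polynomially bounded in $N/\delta$. So this probability is at most $e^{-N}$ when $C$ is large enough. Assume (9) from now on, with all times in its range.

**Step 3: slow decline.** Suppose that $u_m(t_1)=v\ge7/8$. We claim that $u_m(t)\ge4v/7\ge1/2$ whenever $0\le t-t_1\le v^2/(14c_2)$. By induction on $t$, we have $\bar q\le4/v$ at the earlier times in this interval. Then (8) and (9) give
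$$u_m(t)\ge v-\tfrac18-\frac{4c_2(t-t_1)}v\ge\frac{4v}7.$$

**Step 4: induction along the path.** We show that $u_m\ge1/2$ up to time $t_0\Lambda^{L-m+1}$. For $m=L$, this is Step 3 with $t_1=0$ and $v=1$.

For $m<L$, put $t_1=\lceil t_0\Lambda^{L-m}\rceil$. Before $t_1$ we have $u_{m+1}\ge1/2$. Induction on $t\le t_1$, using (8) and (9), gives
$$u_m(t)\ge\tfrac78+c_1\sum_{n<t}\bar q(n),\qquad u_m(n)\le u_m(t)+\tfrac18\quad(n\le t).$$
Thus $\bar q(n)\ge1/(3u_m(t))$, and so $u_m(t)^2\ge c_1t/3=t/t_0$. In particular $u_m(t)>1$ for $t_0<t\le t_1$, as the theorem asserts. Step 3 now keeps $u_m\ge1/2$ for a further time of at least $(t_1/t_0)\,t_0\Lambda\ge t_0\Lambda^{L-m+1}$. This completes the induction. ∎

## C Proof of the upper bound

We prove Theorem 3.4. Steps 1 to 3 treat backward edges, true edges and the remaining edges, following the outline of Lippe et al. Each step bounds an error summed over time. Step 4 passes from these sums to individual iterates.

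Fix $t\ge1$. Write $\ell=\log(t+2)$ and $\Sigma[F]=\sum_{s<t}F(s)$. All $O(\cdot)$ constants are absolute.

**Preliminaries.** We have $\mu P\le P_k\le P/\mu$, and each variable has entropy at most $\log(1/\mu)$. So each of the two expected log-losses in a gain lies in $[0,\mu^{-2}]$. With $\Gamma=2\mu^{-2}$, all gains are bounded in absolute value by $\Gamma/2$, and $|h|\le\Gamma$.

Define
$$\Phi(x)=2x+2\sinh x,\qquad\psi(x)=x+e^x.$$
Then $\Phi'=1/\sigma'$ and $\psi'=\sigma/\sigma'$, and both $\log\Phi'$ and $\log\psi'$ are 1-Lipschitz. For a step $x^+=x+\eta\sigma'(x)h$, the mean value theorem gives
$$\Phi(x^+)-\Phi(x)=\omega\eta h,\qquad\psi(x^+)-\psi(x)=\omega'\eta\sigma(x)h,\tag{10}$$
where $|\omega-1|,|\omega'-1|\le\eta\Gamma/2\le1/2$. For $W>0$, the definition of $\Phi$ gives
$$\Phi(x)\ge-W\ \Rightarrow\ \sigma(x)\ge\frac1{W+2},\qquad\Phi(x)\ge W\ \Rightarrow\ 1-\sigma(x)\le\frac3W.\tag{11}$$
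Since $\Phi(x(t))\ge-2t$ and $\psi(x)\ge x\ge\log\sigma(x)$, every parameter satisfies
$$\psi(x(0))-\psi(x(t))\le3\ell.\tag{12}$$

**Step 1: backward edges.** Let $i\in\mathrm{de}(j)$, and put $r_{ij}=\sum_{l\in\mathrm{de}(i)}q_{lj}$. The sampled parents of $j$ meet $\mathrm{de}(i)$ with probability at most $r_{ij}$. Lemma A.1 therefore gives
$$\bar D_{ij}-\lambda+HD^i_{ij}\le-\lambda/2+H\Gamma r_{ij}.$$
By (C1), $h^\theta_{ij}\le a_{ij}D^i_{ij}$. Consider the potential
$$\Psi=\psi(\gamma_{ij})/\eta_\gamma+H\psi(\theta_{ij})/\eta_\theta.$$
By (10), one step changes it by at most
$$q_{ij}\Big(-\frac\lambda2+H\Gamma r_{ij}+\frac{H\Gamma^2}2\max(\eta_\gamma,\eta_\theta)\Big)\le-\frac\lambda4q_{ij}+H\Gamma r_{ij},$$
where we used the bound on the learning rates. Summing over time and applying (12),
$$\Sigma[q_{ij}]\le M^{O(1)}\Big(\ell+\sum_{l\in\mathrm{de}(i)}\Sigma[q_{lj}]\Big).$$
Induct on the length of the longest path starting at $i$. The total backward probability $r=\sum_j\sum_{i\in\mathrm{de}(j)}q_{ij}$ then satisfies
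$$\Sigma[r]\le M^{O(L)}\ell.\tag{13}$$

**Step 2: true edges.** Let $i\to j$ be an edge. Suppose that $S$ contains $\mathrm{pa}(j)\setminus\{i\}$ and avoids $\mathrm{de}(j)$. For every $k\ne j$,
$$\Delta^k_{ij}(S)=\mathbb E_{P_k}\mathrm{KL}\big(p(X_j\mid X_{\mathrm{pa}(j)})\,\|\,p(X_j\mid X_S)\big).$$
The integrand is nonnegative and $P_i\ge\mu^2P_k$. So (C3) implies $\Delta^i_{ij}(S)\ge\mu^2\lambda$. For all other $S$ this gain is nonnegative, by (C1). Lemma A.1 gives $D^j_{ji}\le\Gamma r$. Together with the margin in (C3), these facts yield
$$h^\gamma_{ij}\ge\xi b_{ij}-2\Gamma r,\qquad h^\theta_{ij}\ge\mu^2\lambda\,a_{ij}\prod_{l\in\mathrm{pa}(j)\setminus\{i\}}q_{lj}-2\Gamma r.\tag{14}$$

First discard the positive terms. By (10), (11) and (13), there is $W=M^{O(L)}\ell$ with $W\ge4\Gamma\Sigma[r]+2$ such that $a_{ij}(s),b_{ij}(s)\ge1/W$ for all true edges and all $s\le t$. Substituting this into (14), both parameters of a true edge satisfy
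$$\Phi(x(t))\ge M^{-O(1)}W^{-2d}\,t-W.$$
If the first term is at least $2W$, then (11) gives
$$1-q_{ij}(t)\le(M^L\ell)^{O(d)}/t.\tag{15}$$
Otherwise $t\le(M^L\ell)^{O(d)}$, and (15) holds trivially. Applying (15) at every earlier time and summing gives $\Sigma[1-q_{ij}]\le(M^L\ell)^{O(d)}$.

**Step 3: the remaining edges.** Let $i\notin\mathrm{pa}(j)\cup\mathrm{de}(j)$. All gains of $i\to j$ vanish when $S$ contains $\mathrm{pa}(j)$ and avoids $\mathrm{de}(j)$. Hence $\bar D_{ij}\le\Gamma r'$, where
$$r'=r+\sum_{l\in\mathrm{pa}(j)}(1-q_{lj}).$$
By (10), one step changes $\psi(\gamma_{ij})$ by at most $\eta_\gamma(-\lambda q_{ij}/2+2\Gamma r')$. Now (12) and the first two steps give $\Sigma[q_{ij}]\le(M^L\ell)^{O(d)}$.

Combining the three steps, the total error $\varepsilon=\sum_{i\ne j}|q_{ij}-\mathbf 1[i\to j\in G]|$ satisfies
$$\Sigma[\varepsilon]\le W_1:=(M^L\ell)^{O(d)}.\tag{16}$$

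**Step 4: individual iterates.** Suppose that the prediction at time $t$ is wrong. We claim that $t\le(M^L\ell)^{O(d)}$. If a true edge is missing, it has $q_{ij}(t)\le1/2$, and the claim follows from (15).

Otherwise a false edge $i\to j$ is predicted. In (1), replace every sampled parent set by the true one, and call the results $\tilde h$:
$$\tilde h^\gamma=b_{ij}\big(\bar\Delta_{ij}(\mathrm{pa}(j))-\lambda\big),\qquad\tilde h^\theta=a_{ij}\Delta^i_{ij}(\mathrm{pa}(j))-a_{ji}\Delta^j_{ji}(\mathrm{pa}(i)\setminus\{j\}).$$
Then $|h-\tilde h|\le2\Gamma\varepsilon$.

Neither $\tilde h$ changes sign over time. This is immediate for $\tilde h^\gamma$. If $i\in\mathrm{de}(j)$, then $\tilde h^\theta\le0$ by Lemma A.1 and (C1). If $i\notin\mathrm{de}(j)$, the first gain in $\tilde h^\theta$ is zero, so its sign is fixed by the second.

For either parameter, (10) and (16) now express $\Phi(x(s))$, for $s\le t$, as a monotone sequence starting at zero plus an error of absolute value at most $4\Gamma W_1$. Since $\Phi(x(t))>0$, the monotone sequence never falls below $-4\Gamma W_1$. Hence $\Phi(x(s))\ge-8\Gamma W_1$ for all $s\le t$. By (11), $q_{ij}(s)\ge(8\Gamma W_1+2)^{-2}$ throughout. Then (16) gives $t\le W_1(8\Gamma W_1+2)^2$, which proves the claim.

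Finally, write the claim as $t\le(M^L\ell)^n$ with $n=O(d)$. Since $\ell\le2n(t+2)^{1/(2n)}$, we obtain $t\le(2nM^L)^n\sqrt{t+2}$. We may assume $d\le N\le M$, so $t\le M^{O(dL)}$. ∎

## D The three-variable counterexample

We prove Theorem 3.6. Take $L=2$ and $\delta=1/128$ in Section 3.2, and keep only $X_0,X_1,X_2$. Change two interventions:

- The intervention on $X_1$ always sets $B_1=0$.
- The intervention on $X_0$ moves the mass of the test $\{1\}$ to the blank value.

Both remain perfect and stochastic. In (4), the only change is $g_0(\{1\})=g_1(\{1\})=0$. Put $\lambda_0=\kappa/4$.

**The conditions hold.** By (3) and (6),
$$\Delta^0_{01}(S)=\delta\kappa\,\mathbf 1[2\in S],\qquad\Delta^0_{02}(S)\ge\delta\kappa,\qquad\Delta^1_{12}(S)\ge\kappa.$$
This gives (C1) and (C2). The left-hand sides in (C3) are at least $\kappa/2$ for the edges $0\to1$ and $0\to2$, and at least $\kappa$ for $1\to2$.

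**The edge $0\to1$ stays reversed.** At all times,
$$\bar D_{10}\ge\kappa/2,\qquad\bar D_{20}\ge(1-\rho\delta)\kappa/2,\qquad\bar D_{12}\ge\kappa.$$
All three exceed $\lambda$. So $\gamma_{10}$, $\gamma_{20}$ and $\gamma_{12}$ increase strictly, and $a_{10},a_{20},a_{12}\ge1/2$.

Since $X_2$ is a sink, Lemma A.1 gives $D^2_{21}\le0$. Thus $h^\theta_{21}\le-\kappa/2$. The first two lines of (5) are unchanged for $m=2$, so $h^\theta_{20}\ge-6\delta\kappa\ge-\kappa/2$.

The map $F(x)=x-\eta_\theta\kappa\sigma'(x)/2$ is increasing, and
$$\theta_{20}(t+1)\ge F(\theta_{20}(t)),\qquad\theta_{21}(t+1)\le F(\theta_{21}(t)).$$
By induction, $b_{20}\ge b_{21}$ at all times. Finally, (3) gives
$$h^\theta_{10}=\kappa\,a_{10}q_{20}-\delta\kappa\,a_{01}q_{21}\ge\kappa\big(\tfrac14b_{20}-\delta b_{21}\big)>0.$$
Hence $\theta_{10}(t)>0$ and $\gamma_{10}(t)>0$ for every $t\ge1$, and the prediction always contains $X_1\to X_0$. ∎
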